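# When Do the Temperatures Determine the Labels? Sharp Thresholds for Diffusion-Based Node Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based classifiers compute one temperature per node and per label, then discard the graph and decide from the temperatures. Bonald and De Lara showed that on a block model, centered temperatures give all the correct labels, whatever the seeds. We ask when the temperatures contain enough information for this, on arbitrary graphs with intra-class weights at least $p$ and inter-class weights in $[r,q]$, where $p>q$. We prove that some decision rule succeeds for all seeds and any number of classes if and only if $2pr\ge q^2+r^2$. A new rule attains this threshold. Below it, two graphs can have the same temperatures and different labels. We also find the exact threshold for rules that use only the temperatures of a node and their means. It is attained by dividing by the mean, while subtracting the mean fails for every $p$ as soon as $r<q$.

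## 1 Introduction

Heat diffusion is a standard tool for semi-supervised classification on graphs. In the method of Zhu, Ghahramani and Lafferty [11], the labeled nodes, or *seeds*, form the boundary of one Dirichlet problem per label. Every other node takes the label for which it is the hottest. The temperatures are known to flatten when seeds are scarce [9], and several corrections have been proposed. They include rescaling the temperatures [10, 11] and shifting them [3, 4]. Asymptotic guarantees are available for related methods on Gaussian mixtures [8] and random graphs [1].

The work closest to ours is that of Bonald and De Lara [3], whose guarantee is exact and holds for *all* class sizes and *all* seeds. They prove that centering the temperatures recovers every label when intra-class edges share one weight and inter-class edges share another, smaller weight.

Suppose now that the weights vary, each intra-class edge remaining heavier than each inter-class edge. The labels are then easy to read from the graph, by following the heaviest edge from each node to a seed. Can they still be read from the temperatures? To our knowledge, this question has not been considered. A negative answer would apply at once to every correction of the temperatures, however elaborate.

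We show that the answer is governed by the parameter

$$\gamma=\frac{r(p-q)}{(q-r)^2},$$

where intra-class weights are at least $p$ and inter-class weights lie in $[r,q]$. With three classes or more, we obtain the following results.

- The temperatures determine the labels if $\gamma\ge 1/2$, through a new rule that we call *balancing*. If $\gamma<1/2$, they do not, once the number of classes exceeds $1+p/r$.
- The temperatures of a node, together with the mean temperatures, determine its label if and only if $\gamma\ge1$. For block models, the threshold is $\gamma\ge1/4$. In both cases, dividing by the mean is optimal.
- Centering fails whenever $r<q$, however large $\gamma$ is.

Section 2 recalls the Dirichlet problem and Section 3 defines the decision rules. The thresholds are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the appendix contains the proofs.

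## 2 Dirichlet problem on graphs

This section fixes the notation and gives the property of the equilibrium on which our guarantees rest.

### 2.1 Temperatures at equilibrium

Let $A$ be the weight matrix of a graph of $n$ nodes. It is symmetric, with positive entries. The Laplacian $L=\mathrm{diag}(A1)-A$ satisfies

$$x^\top Lx=\sum_{i<j}A_{ij}(x_i-x_j)^2, \tag{1}$$

which is positive unless $x$ is constant. The diagonal of $A$ has no effect on $L$, and we count its entries as intra-class weights. For any vector $x$, we write $|x|$ for the sum of its entries and $x^+,x^-$ for its positive and negative parts.

The nodes are partitioned into classes $C_1,\dots,C_K$. The set of seeds always contains at least one node of each class, and the other nodes are *free*. A vector $H$ is *harmonic* if $(LH)_i=0$ at each free node $i$. Any values on the seeds extend to a unique harmonic vector.

Let $T^k$ be the harmonic vector equal to 1 on the seeds of $C_k$ and to 0 on the other seeds. Its entries lie in $[0,1]$, and its mean over all nodes is $\bar T^k=|T^k|/n$. We write $T_i=(T_i^1,\dots,T_i^K)$ and $\bar T=(\bar T^1,\dots,\bar T^K)$.

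### 2.2 Sign of the solution

To compare two labels, we need the sign of a combination of their temperatures. The next lemma comes from testing the equilibrium equation against positive and negative parts, a classical device in the study of nodal domains [6].

**Lemma 1.** *Let $C$ be a class and $H$ a harmonic vector that is positive on the seeds of $C$ and non-positive on the other seeds. Write $H^+=u+v$ and $H^-=w+x$, with $u,w$ supported in $C$ and $v,x$ supported outside $C$. Then*

$$v^\top Lv=v^\top Au-v^\top AH^-. \tag{2}$$

*Moreover, if $H$ is not positive on the whole of $C$, some node $i\in C$ satisfies*

$$(Ax)_i\ge (Au)_i+(Av)_i. \tag{3}$$

## 3 Node classification algorithms

A *rule* assigns labels to the free nodes, given the seeds, their labels and the vectors $T^1,\dots,T^K$. It has no access to $A$. A rule is *consistent* on a family of graphs if it labels all free nodes correctly, for every graph of the family and every set of seeds. The rule may depend on the parameters of the family.

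### 3.1 Local rules

A rule is *local* if the label of node $i$ is a function of $(T_i,\bar T)$. Two examples are

$$\text{centering: }\ \arg\max_k\,(T_i^k-\bar T^k),\qquad\quad \text{normalization: }\ \arg\max_k\ T_i^k/\bar T^k.$$

Centering is the rule of [3]. Normalization is not new either. It is the class mass normalization of [11], with a uniform prior and with the seeds included in the mass (see also [10]). The two rules coincide when $K=2$. From now on, we assume that $K\ge3$.

### 3.2 Balancing

Normalization compares labels $k$ and $l$ through the sign of $H=T^k-\lambda T^l$, with $\lambda$ chosen so that $|H^+|=|H^-|$. We modify this choice according to the number of nodes on each side. Let $\theta^-$ and $\theta^+$ be the fractions of nodes where $H>0$ and $H\ge0$, respectively. Given $p>q>0$, we call $H$ *balanced* if

$$\frac{|H^+|}{|H^-|}=\varphi(\theta)\quad\text{for some }\theta\in[\theta^-,\theta^+],\qquad\text{where }\ \varphi(\theta)=\frac{\theta p+(1-\theta)q}{(1-\theta)p+\theta q}. \tag{4}$$

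Since $\varphi(1-\theta)=1/\varphi(\theta)$, the vector $-H$ is then balanced too.

**Lemma 2.** *For any labels $k\ne l$, there is $\lambda>0$ such that $T^k-\lambda T^l$ is balanced.*

**Algorithm 1** (Balancing)

*Input:* temperatures $T^1,\dots,T^K$ and the ratio $p/q$.

1. For each pair of labels $k<l$, choose any $\lambda>0$ such that $H=T^k-\lambda T^l$ is balanced.
2. At node $i$, declare that $k$ beats $l$ if $H_i>0$, and that $l$ beats $k$ if $H_i<0$.
3. Give each free node the label that beats all others, or an arbitrary label if there is none.

Between consecutive values of the ratios $T_i^k/T_i^l$, the fractions $\theta^\pm$ are constant and $|H^\pm|$ are affine in $\lambda$. Step 1 thus takes one sort and one scan per pair of labels, with no further Dirichlet problem to solve.

## 4 Analysis

We first describe the graphs, then give the thresholds for general rules and for local rules.

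### 4.1 Graph model

Fix $p>q\ge r>0$. Let $\mathcal G_K(p,q,r)$ be the family of all graphs with $K$ classes, of any sizes, whose intra-class weights are at least $p$ and whose inter-class weights lie in $[r,q]$. We set $\gamma=\infty$ if $q=r$.

A *block matrix* is a symmetric $K\times K$ matrix $B$ with $B_{kk}>B_{kl}>0$ for all $k\ne l$. The *block model* $\mathcal B(B)$ is the family of graphs with weight $B_{kl}$ between blocks $k$ and $l$. The block sizes are arbitrary, and so is the one-to-one assignment of labels to blocks. The model of [3] has $p$ on the diagonal and $q$ elsewhere. The guarantee obtained there does not survive a perturbation of the off-diagonal entries.

**Proposition 1.** *Centering is not consistent on $\mathcal B(B)$ unless all off-diagonal entries of $B$ are equal. In particular, it is not consistent on $\mathcal G_K(p,q,r)$ if $r<q$. Centering by the mean of the free nodes is not consistent on any $\mathcal B(B)$.*

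The last statement answers a question left open in [3].

### 4.2 Classification from all temperatures

Our main result says when the failure of centering can be repaired. Note that $\gamma\ge1/2$ is equivalent to $2pr\ge q^2+r^2$.

**Theorem 1.**

*(a) If $\gamma\ge1/2$, then Algorithm 1 is consistent on $\mathcal G_K(p,q,r)$ for every $K$.*

*(b) If $\gamma<1/2$ and $K>1+p/r$, then no rule is consistent on $\mathcal G_K(p,q,r)$. Specifically, two graphs of this family have the same nodes, the same labeled seeds (one per class) and the same vectors $T^1,\dots,T^K$, while some node has label 1 in the first graph and label 2 in the second.*

The threshold is therefore exactly $1/2$ when the number of classes is unrestricted. It is also exact for each fixed $K$ such that $q\le r\sqrt{2K-3}$, because $\gamma<1/2$ then implies $K>1+p/r$. If inter-class weights vary by a factor of at most $\sqrt3$, this covers all $K\ge3$.

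### 4.3 Classification by local rules

Call a class $C$ *separated* if $A_{iz}>A_{iy}$ for all $i,z\in C$ and $y\notin C$. This is the strict separation property of [2], and it holds in all the families above. For local rules, what matters is the *four-point inequality*

$$(A_{iy}-a_i)\,a_z\le (A_{iz}-a_i)\,a_y,\qquad a=A\nu, \tag{5}$$

where $i,z\in C$, $y\notin C$, and $\nu$ is a probability vector supported outside $C$.

**Lemma 3.** *If $C$ is separated and (5) holds for all $i,z,y,\nu$, then normalization labels all free nodes of $C$ correctly.*

There is a converse when $\nu$ is a single node. A *replica* of a graph is obtained by replacing each node with any number of copies, possibly none. Copies of $i$ and $j$ are joined with weight $A_{ij}$, including when $i=j$.

**Lemma 4.** *Suppose that the weights are rational, that $C_1$ is separated, and that (5) fails for some $i,z\in C_1$, some $y\in C_2$ and some $\nu$ concentrated on one node. Then there are a replica, a set of seeds and a free copy $i$ of class 1 such that $T_i^1=T_i^2$ and $\bar T^1=\bar T^2$.*

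In this situation, exchanging the names of classes 1 and 2 changes the label of $i$ but not $(T_i,\bar T)$. Every local rule is wrong in one of the two cases.

**Theorem 2.** *For every $K\ge3$, the following statements are equivalent:*

1. *some local rule is consistent on $\mathcal G_K(p,q,r)$;*
2. *normalization is consistent on $\mathcal G_K(p,q,r)$;*
3. *$\gamma\ge1$.*

*The same equivalence holds for the union of the block models contained in $\mathcal G_K(p,q,r)$, with $\gamma\ge1/4$ in place of $\gamma\ge1$.*

For instance, let inter-class weights range over $[1,3]$, with $K\ge6$. The smallest admissible value of $p$ is 7 for local rules, 5 for general rules, and 4 for local rules on block models. No value of $p$ is enough for centering.

For structured block models, no quantitative gap is needed.

**Theorem 3.** *Let $B$ be a block matrix.*

*(a) If $B_{kk}B_{hl}\ge B_{hk}B_{kl}$ for all $h,k,l$, then normalization is consistent on $\mathcal B(B)$.*

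*(b) If $K=3$, then normalization is consistent on $\mathcal B(B)$ provided that*

$$(B_{kl}-B_{kh})B_{kh}\le(B_{kk}-B_{kh})B_{hl}\quad\text{for all distinct }h,k,l. \tag{6}$$

*(c) For any $K\ge 3$, if $B$ is rational and violates (6), then no local rule is consistent on $\mathcal B(B)$.*

The hypothesis of (a) is a form of the path product condition [7]. By the triangle inequality, it holds for $B_{kl}=e^{-\rho(k,l)}$ with *any* metric $\rho$ on the labels. It also holds for assortative hierarchical models [5], in which $B_{hl}\ge\min(B_{hk},B_{kl})$.

## 5 Examples

The following three examples have $K=3$ and can be checked by hand.

### 5.1 Centering and normalization

Take three blocks of 100 nodes, with 2, 10 and 10 seeds, and the hierarchical weights $B_{kk}=4$, $B_{12}=2$, $B_{13}=B_{23}=1$. The table gives the rounded scores of a free node $i$ of block 1.

| Label $k$ | $T_i^k$ | $\bar T^k$ | Centering | Normalization |
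|---|---|---|---|---|
| 1 | 0.11089 | 0.10014 | 0.0108 | **1.107** |
| 2 | 0.49895 | 0.48529 | **0.0137** | 1.028 |
| 3 | 0.39016 | 0.41457 | −0.0244 | 0.941 |

Centering misclassifies all 98 free nodes of the block, while normalization recovers them.

### 5.2 Normalization and balancing

Let $(p,q,r)=(5,3,1)$, so that $\gamma=1/2$. Class 1 has two seeds and a free node $i$. Class 2 has four seeds. Class 3 has one seed and 16 free nodes. Intra-class weights are 5. The weight is 3 between $i$ and class 2, and between the seeds of class 1 and class 3. All other weights are 1. Then

$$T_i=\tfrac1{19}(8,8,3),\qquad \bar T=\tfrac1{19}(7,7,5),$$

so a local rule cannot choose between labels 1 and 2. The vector $T^1-0.85\,T^2$ is balanced, and it is positive at $i$, as it should be.

### 5.3 Identical temperatures

Take one seed per class and two free nodes $i,j$, with the following weights. Edges between seeds have weight 100.

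| | From $i$ to the seeds | From $j$ to the seeds | $A_{ij}$ | Labels of $i,j$ |
|---|---|---|---|---|
| First graph | (414, 400, 286) | (383, 245, 672) | 100 | 1, 3 |
| Second graph | (398, 410, 192) | (392, 220, 788) | 400 | 2, 3 |

Both graphs belong to $\mathcal G_3(410,400,100)$. In both, the temperatures are exactly $T_i=(0.37,0.35,0.28)$ and $T_j=(0.3,0.2,0.5)$.

## 6 Conclusion

Heat diffusion can erase labels that are plainly visible in the graph. We have found the gap between intra-class and inter-class weights that prevents this, and a rule that succeeds down to that gap. Local rules need exactly twice the gap, and they achieve this by dividing the temperatures by their means.

Two cases remain open. For fixed $K\le1+p/r$, we do not know the threshold for general rules, which may be less than $1/2$. For a given block matrix with $K\ge4$, we have a necessary condition and a sufficient condition for local rules, but no characterization.

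## Appendix

### A Proof of Lemma 1

If $f$ and $g$ have disjoint supports, then $f^\top Lg=-f^\top Ag$. The vector $v$ vanishes on the seeds, so $v^\top LH=0$. Expanding $H=u+v-H^-$ gives (2).

Suppose that $H$ is not positive on $C$. If $w=0$, then $H_i=0$ at some free node $i\in C$. Harmonicity gives $(AH)_i=0$, which is (3) with equality.

If $w\ne0$, then $w$ is not constant, as it vanishes on the seeds. Expanding $w^\top LH=0$ gives

$$w^\top A(x-u-v)=w^\top Lw>0.$$

Hence (3) holds at some node of the support of $w$. ∎

### B Proof of Lemma 2

Let $H=T^k-\lambda T^l$. The ratio $R(\lambda)=|H^+|/|H^-|$ is continuous on $(0,\infty)$. It tends to $\infty$ as $\lambda\to0$ and to 0 as $\lambda\to\infty$. The function $\varphi$ is continuous and increasing, with values in $[q/p,p/q]$.

As functions of $\lambda$, the fraction $\theta^-$ is lower semicontinuous and $\theta^+$ is upper semicontinuous. The sets $\{R<\varphi(\theta^-)\}$ and $\{R>\varphi(\theta^+)\}$ are therefore open, disjoint and non-empty. They cannot cover $(0,\infty)$, and any $\lambda$ outside both satisfies (4). ∎

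### C Proof of Proposition 1

Choose distinct $h,k,l$ with $B_{kl}\ge B_{kh}$. Put $m$ seeds in each of the blocks $h$ and $l$, and one seed in every other block. Add a free node $i$ to block $k$. As $m\to\infty$,

$$T_i^k-\bar T^k\to0,\qquad T_i^l-\bar T^l\to\frac{B_{kl}}{B_{kl}+B_{kh}}-\frac12.$$

Centering thus fails if $B_{kl}>B_{kh}$. Consistency forces each row of $B$ to be constant off the diagonal, and these constants are equal because $B$ is symmetric.

For the last statement, add a second free node $j$ to block $h$. The scores of $i$ are now $(T_i-T_j)/2$. The score of label $k$ tends to 0. That of label $l$ has a positive limit, since $\lim T_i^l\ge1/2$ and $\lim T_j^l=B_{hl}/(B_{hl}+B_{hh})<1/2$. ∎

### D Proof of Theorem 1

**Part (a).** We show that any balanced vector $H$ satisfying the hypotheses of Lemma 1 is positive on $C$. Applying this to $H=T^k-\lambda T^l$ on $C_k$, and to $-H$ on $C_l$, proves that the true label of each node beats all others.

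Let $\theta$ be as in (4) and $\theta'=1-\theta$. We have $\theta>0$ because $H$ is positive at a seed. After scaling $H$, we may assume that

$$P:=|H^+|=\theta p+\theta'q,\qquad N:=|H^-|=\theta'p+\theta q.$$

Let $V=|v|$, so that $|u|=P-V$. Suppose that $H$ is not positive on $C$. We bound $V$ from both sides.

By (3), we have $qN\ge q|x|\ge p(P-V)+rV$. Therefore

$$(p-r)V\ge pP-qN=\theta(p^2-q^2)>0. \tag{7}$$

Let $m$ be the size of the support of $v$. Since $H$ is also positive on the seeds of $C$, we have $m<\theta n$. All weights are at least $r$, so (1) and the Cauchy–Schwarz inequality give

$$v^\top Lv\ge r\Big(n\sum_iv_i^2-V^2\Big)\ge rV^2\Big(\frac nm-1\Big)>rV^2\,\frac{\theta'}{\theta}.$$

By (2), we also have $v^\top Lv\le V\big(q(P-V)-rN\big)$. Hence

$$\frac{\theta q+\theta'r}{\theta}\,V<qP-rN=\theta q(p-r)+\theta'(q^2-pr). \tag{8}$$

Combining (7) and (8) yields

$$(\theta q+\theta'r)(p^2-q^2)-(p-r)\big(\theta q(p-r)+\theta'(q^2-pr)\big)<0.$$

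The left-hand side equals $(\theta q+\theta'p)(2pr-q^2-r^2)$, which is non-negative when $\gamma\ge1/2$. This is a contradiction.

**Part (b).** We prescribe the temperatures first, then find two sets of weights that produce them.

*Reduction to the critical case.* Choose $p_0>p$ and $r_0>r$ close enough to $p$ and $r$ that

$$r_0<p_0,\qquad 2p_0r_0<q^2+r_0^2,\qquad K>1+p_0/r_0.$$

Then $q_0=(2p_0r_0-r_0^2)^{1/2}$ lies in $(r_0,q)$. It is enough to build pairs of graphs, indexed by $m$, whose intra-class weights tend to $p_0$ and whose inter-class weights tend to points of $[r_0,q_0]$, uniformly as $m\to\infty$. Such graphs belong to $\mathcal G_K(p,q,r)$ for large $m$. We drop the subscripts, so that from now on

$$q^2-r^2=2r(p-r),\qquad c:=r+\frac{p-r}{K-2}<2r.$$

*Target weights to the seeds.* Let $e_1,\dots,e_K$ be the canonical basis of $\mathbb R^K$. For $k=3,\dots,K$, set

$$g^k=(q,r,\dots,r)+(p-r)e_k.$$

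The average of these vectors is $g=(q,r,c,\dots,c)$, and $|g^k|=|g|$. Let $\pi=g/|g|$.

As $b,b'$ range over $[r,q]$, the quantity $qb-rb'$ ranges over $[0,2r(p-r)]$. Since $c<2r$, we can choose them so that $qb-rb'=(p-r)c$. Define

$$f=(p,q,b,\dots,b),\qquad f'=(q,p,b',\dots,b').$$

Using $q^2-rp=r(p-r)$ for the second coordinate, we get $qf-rf'=(p-r)g$. The linear map $y\mapsto y-|y|\pi$ vanishes at $g$, so we may define

$$\xi=\frac{f-|f|\pi}{r}=\frac{f'-|f'|\pi}{q}. \tag{9}$$

*Nodes and temperatures.* Take one seed per class. Add a set $J$ of $m$ free nodes, split equally into sets $J_3,\dots,J_K$ with labels $3,\dots,K$. Add one more free node $o$. Prescribe

$$T_o=\pi+\frac{\xi}{m},\qquad T_j=\pi+\frac{g^k-g}{rm}\quad(j\in J_k).$$

Each of these vectors sums to 1, and the average of $T_j$ over $J$ is $\pi$.

*Weights.* Give weight $p$ to the loops and to the edges inside each $J_k$. Give weight $r$ to the edges between different sets $J_k$ and to those between seeds. Join $o$ to every node of $J$ with weight $\beta$. Set $\sigma_j=|g|$ for $j\in J$, and

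$$(\beta,\sigma_o)=(r,|f|)\ \text{ in the first graph},\qquad(\beta,\sigma_o)=(q,|f'|)\ \text{ in the second}.$$

Define the vector of weights from each free node $i$ to the $K$ seeds by

$$\alpha_i=\sigma_iT_i+\sum_{j\text{ free}}A_{ij}(T_i-T_j). \tag{10}$$

Summing the coordinates gives $|\alpha_i|=\sigma_i$. Thus (10) can be written

$$\sum_k\alpha_{ik}(T_i-e_k)+\sum_{j\text{ free}}A_{ij}(T_i-T_j)=0.$$

This is the equilibrium equation at $i$, for all $K$ labels at once.

It remains to check the limits of these weights. For $i\in J_k$, the terms of (10) with $j\in J_k$ vanish, so

$$\sum_{j\in J}A_{ij}(T_i-T_j)=rm(T_i-\pi)=g^k-g.$$

The term $j=o$ tends to 0, and $\sigma_iT_i\to g$. Hence $\alpha_i\to g^k$ in both graphs, as required for a node of class $k$.

For the node $o$, we have $\alpha_o=\sigma_oT_o+\beta\xi$. By (9), this tends to $f$ in the first graph and to $f'$ in the second. We give $o$ label 1 in the first graph and label 2 in the second.

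For large $m$, both graphs belong to the family. By uniqueness of the equilibrium, both have the prescribed temperatures. ∎

### E Proof of Lemma 3

Let $C=C_k$ and $l\ne k$. We must show that $H=T^k/\bar T^k-T^l/\bar T^l$ is positive on $C$. Suppose not, and let $i$ be given by Lemma 1. Since $|H|=0$, we have $|u|+|v|\ge|x|$. Also $u\ne0$.

If $v=0$, separation gives $(Ax)_i<(Au)_i$, contradicting (3). So $v\ne0$, and we set $\nu=v/|v|$ and $a=A\nu$. From (3) and $(Av)_i=|v|a_i\ge(|x|-|u|)a_i$, we get

$$\sum_yx_y(A_{iy}-a_i)\ge\sum_zu_z(A_{iz}-a_i)>0,$$

where the last inequality follows from separation. Since $v^\top Lv>0$, equation (2) gives

$$\sum_zu_za_z>\sum_yx_ya_y\ge0.$$

Multiplying these inequalities, we obtain

$$\sum_{y,z}x_yu_z\big[(A_{iy}-a_i)a_z-(A_{iz}-a_i)a_y\big]>0.$$

This contradicts (5). ∎

### F Proof of Lemma 4

Let $j$ be the node carrying $\nu$. Set $s_1=A_{iy}-A_{ij}$ and $s_2=A_{iz}-A_{ij}$. The failure of (5) reads $s_1A_{jz}>s_2A_{jy}$. Together with separation, this gives $0<s_1<s_2$.

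Take $s_1$ copies of $z$, $s_2$ copies of $y$ and one node of each class $3,\dots,K$ as seeds. Take one copy of $i$ and $m$ copies of $j$ as free nodes. Rational multiplicities are allowed here: the equations below are homogeneous in the multiplicities, so we can multiply them all by a common denominator at the end.

Let $\delta$ be the total weight from a free copy of $j$ to the seeds and to the free copy of $i$. It does not depend on $m$. Set

$$\eta=\frac{s_1A_{jz}-s_2A_{jy}}{\delta}>0,\qquad m=\frac{s_2-s_1}{\eta}.$$

Let $H$ be equal to 1 on the seeds of class 1, to $-1$ on the seeds of class 2, to $\eta$ on the free copies of $j$, and to 0 elsewhere. The choice of $\eta$ makes $H$ harmonic at the free copies of $j$. At the free copy of $i$, we have

$$(AH)_i=s_1A_{iz}-s_2A_{iy}+(s_2-s_1)A_{ij}=s_1s_2-s_2s_1=0.$$

So $H$ is harmonic, and $H=T^1-T^2$. Finally, $H_i=0$ and $|H|=s_1-s_2+m\eta=0$. ∎

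### G Proof of Theorem 2

Statement 2 clearly implies statement 1.

*Statement 3 implies statement 2.* By Lemma 3, it suffices to check (5). This is immediate if $A_{iy}\le a_i$. Otherwise, write (5) as

$$(A_{iy}-a_i)(a_z-a_y)\le(A_{iz}-A_{iy})\,a_y. \tag{11}$$

We have $a_i,a_z\in[r,q]$ and $a_y\ge r$. The right-hand side is at least $(p-q)r$, and the left-hand side is at most $(q-r)^2$. In a block model $a_z=a_i$, so the left-hand side is at most $(q-a_i)(a_i-r)\le(q-r)^2/4$.

*Statement 1 implies statement 3.* Suppose that $\gamma$ is below the threshold. By slightly increasing $p$ and shrinking $[r,q]$, we may assume that $p,q,r$ are rational. Take nodes $i,z\in C_1$, $y\in C_2$, $j\in C_3$, and one node in each further class. Intra-class weights are $p$ and inter-class weights are $r$, with the following exceptions.

- In the general case, $i\ne z$ and $A_{iy}=A_{jz}=q$.
- In the block case, $i=z$, $A_{iy}=q$ and $A_{ij}=(q+r)/2$.

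With $\nu$ concentrated on $j$, the left-hand side of (11) is $(q-r)^2$ in the first case and $(q-r)^2/4$ in the second. The right-hand side is $(p-q)r$, so (5) fails. The replica given by Lemma 4 belongs to the family, before and after exchanging labels 1 and 2. No local rule is correct on both graphs. ∎

### H Proof of Theorem 3

For (a) and (b), we check (5) with $i,z\in C_k$ and $y\in C_l$, and apply Lemma 3. Here $a_z=a_i<B_{kk}$.

(a) Averaging the hypothesis over $h$ according to $\nu$ gives $B_{kk}a_y\ge B_{kl}a_i$. Hence

$$(B_{kk}-a_i)a_y\ge\Big(B_{kl}-\frac{B_{kl}}{B_{kk}}a_i\Big)a_i\ge(B_{kl}-a_i)a_i.$$

(b) Let $\nu$ have mass $t$ on $C_l$ and mass $1-t$ on the third class $C_h$. The right-hand side of (5) minus its left-hand side equals

$$\begin{aligned}
&(1-t)^2\big[(B_{kk}-B_{kh})B_{hl}-(B_{kl}-B_{kh})B_{kh}\big]+t^2(B_{kk}-B_{kl})B_{ll}\\
&\quad+t(1-t)\big[(B_{kk}-B_{kl})B_{hl}+(B_{kk}-B_{kh})B_{ll}-(B_{kl}-B_{kh})B_{kl}\big].
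\end{aligned}$$

The first bracket is non-negative by (6). The second is positive because

$$(B_{kk}-B_{kh})B_{ll}>(B_{kk}-B_{kh})B_{kl}>(B_{kl}-B_{kh})B_{kl}.$$

(c) A violation of (6) is a violation of (5) in the graph with weight matrix $B$, with $i=z=k$, $y=l$ and $\nu$ concentrated on $h$. Give labels 1 and 2 to blocks $k$ and $l$, and apply Lemma 4. The replica belongs to $\mathcal B(B)$ before and after exchanging these two labels, so no local rule is consistent. ∎
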